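# A Short Proof for the Efficient Discovery of Optimal Word-Association Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the problem of finding the $d$-word $k$-proximity patterns that agree best with the binary labels of a collection of texts. Shimozono, Arimura and Arikawa solved it in $O(k^{d-1}h^dn)$ time and $O(k^{d-1}n)$ space, where $n$ is the total length of the texts and $h$ is the height of their suffix tree. We prove the same bounds with one loop around a radix sort, using no recursion and no geometry. We derive the expected time $O(k^{d-1}n\log^d n)$ for random texts directly. We also give a short proof of their theorem that the problem is MAX SNP-hard when the number of words is unbounded.

**Keywords:** Text Databases, Data Mining, Maximum Agreement, Suffix Trees, Radix Sort.

## §1 Introduction

This paper gives a simpler proof that optimal *proximity word-association patterns* can be found efficiently in a collection of labeled texts.

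A pattern such as $\langle(\mathtt{ACG},\mathtt{TT},\mathtt{GAC}),20\rangle$ matches a text if its three words start in this order, each at most 20 letters after the start of the previous one. The *maximum agreement problem* asks for a pattern that classifies as many of the given texts as possible correctly.

Arimura *et al.* [4] studied the optimization of two-word patterns. Shimozono, Arimura and Arikawa [16] obtained the bounds above for every fixed number $d$ of words. They use suffix arrays to turn tuples of positions into points, and patterns into boxes, in a $d$-dimensional rank space. A recursive procedure visits the boxes with a queue and $d$ flags per node, merging sorted lists up the suffix tree. Its correctness is proved by induction, and its running time is obtained from a recurrence. Later work includes an implementation on a virtual suffix tree [3] and an Apriori-style algorithm for frequent patterns [9]. (We have seen only the abstracts of these two papers.) We know of no earlier proof of the bounds that is simpler than the one in [16].

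Our proof rests on one observation: *once the levels of the $d$ words in the suffix tree are fixed, a tuple of positions is an occurrence of at most one pattern.* We write down that pattern for each of the at most $k^{d-1}n$ tuples, and sort the list. Doing this for all $(h+1)^d$ choices of levels is the whole algorithm. Its correctness follows from the definition of matching, and its running time is the product of these two numbers. The only tools we take as known are suffix tree construction and radix sort.

Canonical patterns and tuples of positions are taken from [16]. That paper also groups nodes by level in order to solve its recurrence; our contribution is to let the levels define the algorithm. Sorting tuples of names of substrings goes back to Karp, Miller and Rosenberg [10]. Aggregating once for each combination of attributes or hierarchy levels is the basic way to compute a data cube [1, 13]. In a similar manner, Oliveira *et al.* [14] mine motif pairs by first fixing the positions of the wildcards.

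For an unbounded number of words, [16] proves MAX SNP-hardness by a reduction from MAX 2-SAT, with gadgets and a normalization of patterns. We use instead one example per vertex and one per edge of a graph, as Angluin and Laird [2] did for monomials. See [6] for the nonapproximability of monomials.

Definitions are given in §2, and the main theorem is proved in §3. The hardness result is in §4, and the consequence for learning is in §5.

## §2 Notions and Definitions

Let $\Sigma$ be a finite alphabet. For a string $s$ and a position $1\le p\le |s|$, let $s[p,*]$ be the suffix of $s$ starting at $p$. A word $w\in\Sigma^*$ *occurs at* $p$ if it is a prefix of $s[p,*]$.

Let $d,k\ge1$. A *placement* in $s$ is a tuple $(p_1,\dots,p_d)$ of positions of $s$ with $0<p_{j+1}-p_j\le k$ for $1\le j<d$. A *$(d,k)$-pattern* is an expression $\pi=\langle(w_1,\dots,w_d),k\rangle$ with $w_j\in\Sigma^*$. It *matches* $s$ if $s$ has a placement such that $w_j$ occurs at $p_j$ for every $j$.

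A *sample* is a set $S=\{s_1,\dots,s_m\}$ of strings, called *documents*, of total length $n\ge1$. Thus $m\le n+1$. An *objective condition* is a labeling $\xi:S\to\{0,1\}$. The *measure* of a pattern is the number of 1-labeled documents that it matches plus the number of 0-labeled documents that it does not match.

**Definition 2.1**
MAX AGREEMENT BY $(d,k)$-PATTERNS is the problem of finding, given $(S,\xi)$, a $(d,k)$-pattern of maximum measure. In MAX AGREEMENT BY WORD ASSOCIATION, $d$ and $k$ are unrestricted.

Give $s_i$ the weight $c_i=2\xi(s_i)-1$, and put
$$\Delta(\pi)=\sum_{i\,:\,\pi\text{ matches }s_i}c_i .$$
The measure of $\pi$ is $\Delta(\pi)$ plus the number of 0-labeled documents, so our task is to maximize $\Delta$. Let $\omega$ be a $(d,k)$-pattern whose words are longer than every document. Then $\Delta(\omega)=0$.

The *suffix tree* of $S$ is the compacted trie of the $n$ strings $s_i[p,*]\,\#_i$, where $\#_1,\dots,\#_m$ are distinct new delimiters. Every internal node other than the root has at least two children, so there are at most $2n$ nodes. The tree can be built in $O(n)$ time and space ([12]; see [8] for integer alphabets, which covers the distinct delimiters). Its height, counted in edges, is denoted by $h$. A word is *canonical* if it is the path label of a node, with any delimiter erased. A pattern is *canonical* if all its words are.

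Erase the delimiters from the tree, and merge with its parent each leaf whose edge label becomes empty. The resulting tree $T$ has one node for each canonical word, and we identify the two. In $T$,

- $u$ is an ancestor of $w$ (possibly $u=w$) if and only if $u$ is a prefix of $w$;
- every suffix $s_i[p,*]$ is a node, to which we keep a pointer from $(i,p)$;
- the *level* of each node, that is, its distance from the root, is at most $h$.

We work on the usual unit-cost RAM. Nodes are named by integers in $\{1,\dots,2n\}$, and a canonical pattern is output as $d$ such names. Space means working space.

The following standard fact, also used in [16], justifies the restriction to canonical patterns.

**Lemma 2.1**
If a $(d,k)$-pattern matches some document, then some canonical $(d,k)$-pattern matches exactly the same documents.

**Proof**
Each word $w$ of the pattern is spelled by a path from the root of $T$. Let $w'$ be the first node at or below the end of this path. Since every suffix is a node, a suffix begins with $w$ if and only if it begins with $w'$. Replace each $w$ by $w'$. ■

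## §3 Computing the Maximum Agreement for a Bounded Number of Words

For a node $w$ of $T$, let $a_\ell(w)$ be its ancestor at level $\ell$, or $\bot$ if it has none. A node has at most one ancestor at each level. Hence, for every canonical word $w$ of level $\ell$,
$$w\text{ occurs at }p\text{ in }s_i\iff a_\ell(s_i[p,*])=w. \tag{1}$$
The algorithm is shown in Fig. 1. We call one iteration of its loop a *round*.

> **Algorithm** *Sort_by_Levels*
>
> For each $(\ell_1,\dots,\ell_d)\in\{0,\dots,h\}^d$, starting with an empty list, do:
>
> 1. For each document $s_i$ and each placement $(p_1,\dots,p_d)$ in $s_i$, append the record
> $$\big(a_{\ell_1}(s_i[p_1,*]),\ \dots,\ a_{\ell_d}(s_i[p_d,*]),\ i\big),$$
> unless it contains $\bot$.
> 2. Radix sort the list and delete duplicate records.
> 3. For each maximal block of records $(w_1,\dots,w_d,i)$ with the same $w_1,\dots,w_d$, report $\langle(w_1,\dots,w_d),k\rangle$ with the sum of $c_i$ over the block.

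**Fig. 1** Evaluating the Canonical $(d,k)$-patterns

**Lemma 3.1**
The algorithm reports exactly the canonical $(d,k)$-patterns $\pi$ that match some document. Each is reported once, with the value $\Delta(\pi)$.

**Proof**
A canonical pattern $\pi=\langle(w_1,\dots,w_d),k\rangle$ can be reported only in the round in which each $\ell_j$ is the level of $w_j$. By (1), this round produces the record $(w_1,\dots,w_d,i)$ if and only if $\pi$ matches $s_i$. So after Step 2 there is exactly one such record for each document that $\pi$ matches. ■

**Theorem 3.1**
Let $M\ge0$ be the maximum of $\Delta$ over all $(d,k)$-patterns. For fixed $d$, all canonical $(d,k)$-patterns attaining $M$ can be found deterministically in $O(k^{d-1}h^dn)$ worst-case time and $O(k^{d-1}n)$ space. If $M>0$, they are listed. If $M=0$, the optimal pattern $\omega$ is returned, and they are specified by listing the canonical patterns that do not attain $M$.

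**Proof**
A placement is determined by its first position and its $d-1$ gaps. So the sample has at most $N=k^{d-1}n$ placements, and they can be enumerated in $O(N)$ time.

At the start of a round we tabulate $a_{\ell_1},\dots,a_{\ell_d}$. Each table takes one top-down pass over $T$, since $a_\ell(w)$ is $\bot$, $w$ or $a_\ell(\mathit{parent}(w))$ according as the level of $w$ is less than, equal to or greater than $\ell$. The round then writes at most $N$ records, each consisting of $d+1$ integers in $\{1,\dots,2n\}$. Radix sort orders them in $O(N+n)=O(N)$ time and space. Thus each round costs $O(N)$. There are $(h+1)^d=O(h^d)$ rounds, and they reuse the same space.

Run the algorithm twice. By Lemmas 2.1 and 3.1, $M$ is the maximum of $0$ and the values reported in the first run. Every canonical pattern that is not reported has $\Delta=0$. In the second run, therefore, output the patterns of value $M$ if $M>0$, and those of negative value if $M=0$. ■

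When $M=0$, the algorithm of [16] returns only $\omega$. An explicit list of the optimal canonical patterns cannot in general be produced within the time bound in this case. Indeed, a single 0-labeled document has at least $n^d$ canonical patterns, and all but at most $(h+1)^dN$ of them are optimal.

The logarithmic height of random suffix trees is well known [7]. The next corollary needs the $d$th moment of $h$, which the usual union bound supplies.

**Corollary 3.1**
Let $|\Sigma|\ge2$, and let the documents have prescribed lengths with total $n\ge 2$ and independent, uniformly random letters. For fixed $d$, MAX AGREEMENT BY $(d,k)$-PATTERNS is solvable in expected time $O(k^{d-1}n\log^dn)$ and space $O(k^{d-1}n)$, whatever the labels are.

**Proof**
Let $t=\lceil(d+2)\log_2n\rceil$. If $h>t$, the suffix tree has a branching node at level $t$. Then some word of length $t$ occurs at two different positions of the sample.

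Fix two different segments of length $t$, and reveal the letters of $s_1\cdots s_m$ from left to right. For the segments to be equal, each letter of the later one must equal a letter that is already revealed. This has probability $|\Sigma|^{-t}$, even if the segments overlap. Hence $\Pr[h>t]\le n^22^{-t}\le n^{-d}$. Since $h\le n$, we get $\mathrm E[h^d]\le t^d+1=O(\log^dn)$. Now apply Theorem 3.1. ■

## §4 Hardness of Approximation for an Unbounded Number of Words

In this section the alphabet is part of the instance, as it is in the reduction of [16].

An *L-reduction* between maximization problems consists of two polynomial-time maps. The first maps instances to instances and increases the optimum by at most a constant factor. The second maps solutions back and increases the distance from the optimum by at most a constant factor. For a suitable constant $B$, finding a maximum independent set in a graph of degree at most $B$ is MAX SNP-hard under L-reductions [15].

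Let $G=(V,E)$ be such a graph, with $V=\{1,\dots,r\}$. We may assume $E\ne\emptyset$. Take $\Sigma=\{0,1,\dots,r\}$. For $U\subseteq V$, let $t_U$ be the string $1\,2\cdots r$ with each letter in $U$ replaced by $0$. The sample consists of $t_{\{v\}}$ with label 1 for each $v\in V$, and $t_e$ with label 0 for each $e\in E$.

**Lemma 4.1**
(i) For every independent set $I$ there is a pattern of measure $|E|+|I|$.
(ii) From any pattern of measure $\mu$, an independent set of size at least $\mu-|E|$ can be computed in polynomial time.

**Proof**
(i) Take the letters of $V\setminus I$, in increasing order, as one-letter words, with proximity $r$ (or $\infty$). This pattern matches $t_U$ if and only if $U\subseteq I$. So it matches $|I|$ positive documents and no negative one.

(ii) Given $\pi$, let $J=\{v\mid\pi\text{ matches }t_{\{v\}}\}$. Matching can be tested in polynomial time by computing the feasible positions of the words one after another.

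Let $\{u,v\}$ be an edge inside $J$. Since $\pi$ matches $t_{\{u\}}$, none of its words contains the letter $u$. So a match of $\pi$ in $t_{\{v\}}$ survives when $u$ is replaced by $0$, and $\pi$ matches the negative document $t_{\{u,v\}}$. If there are $q$ edges inside $J$, it follows that $\mu\le|J|+|E|-q$. Deleting one endpoint of each of these edges from $J$ leaves an independent set of size at least $|J|-q\ge\mu-|E|$. ■

**Theorem 4.1**
Finding a word-association pattern of maximum measure, with no bound on the number of words, is MAX SNP-hard.

**Proof**
Let $\alpha$ be the independence number of $G$. By Lemma 4.1, the optimal measure is $\mathit{opt}=|E|+\alpha$. We have $|E|\le Br/2$, and greedy selection gives $\alpha\ge r/(B+1)$. Hence $\mathit{opt}\le(1+B(B+1)/2)\,\alpha$. A pattern of measure $\mu$ yields an independent set $I$ with $\alpha-|I|\le\mathit{opt}-\mu$. So the construction is an L-reduction. ■

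A MAX SNP-hard problem has no polynomial-time approximation scheme unless P = NP [5]. This gives the following.

**Corollary 4.1**
If MAX AGREEMENT BY WORD ASSOCIATION has a polynomial-time approximation scheme, then P = NP.

## §5 Agnostic PAC-Learning

An *agnostic PAC-learner* [11] receives independent labeled examples from an arbitrary distribution. With probability at least $1-\delta$, it must return a hypothesis whose error is within $\varepsilon$ of the best in its class. The learning result of [16] follows from §3 by the standard argument.

**Corollary 5.1**
For fixed $\Sigma$, $d$ and $k$, the $(d,k)$-patterns are agnostically PAC-learnable on strings of length at most $L$, in time polynomial in $L$, $1/\varepsilon$ and $\log(1/\delta)$.

**Proof**
On such strings the patterns define at most $(|\Sigma|+1)^{dL}+1$ classifiers. Draw $O(\varepsilon^{-2}(L+\log(1/\delta)))$ examples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all empirical errors are within $\varepsilon/2$ of the true errors. It then suffices to minimize the empirical error. Let $c_i$ be the number of positive copies of $s_i$ minus the number of negative copies. The proof of Theorem 3.1 applies to these weights without change. ■

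## §6 Conclusion

Fixing the levels of the words in advance reduces the discovery of optimal word-association patterns to $(h+1)^d$ independent sorts. This recovers the worst-case and expected bounds of [16]. The gain is in simplicity rather than speed, since we examine every placement in every round, whereas the recursive procedure of [16] can do less work on an unbalanced tree. For an unbounded number of words, the hardness follows because a match is unaffected by changing a letter that the pattern does not use.
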